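# The Price of a Communication Budget in Locally Private Frequency and Distribution Estimation at Large ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan derived the smallest $\mathcal L_2$ loss of unbiased frequency and distribution estimation under $\epsilon$-local differential privacy (LDP), and showed that $\frac{d(d-1)}2+1$ possible responses suffice to attain it on a dictionary of size $d$. This paper studies how much precision is lost when only $m$ responses are allowed. As in Pan's model, the estimator is unbiased and all clients use one perturbation matrix without shared randomness.

We prove a closed-form lower bound that holds whenever $e^\epsilon\le d+1$ and both $e^\epsilon$ and $m/e^\epsilon$ exceed an absolute constant. Unless two support sizes nearly tie, the bound is attained exactly when the dictionary splits into Steiner systems with prescribed parameters. At the smallest possible budget, $m=d$, these systems are projective planes.

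We also determine the trade-off without assuming that any design exists. If $e^\epsilon=o(d)$ and $(1+\eta)d\le m=o(e^{2\epsilon})$ for a fixed $\eta>0$, the optimal loss exceeds the unrestricted optimum by a fraction $(1+o(1))\,e^\epsilon/m$. In this range, each additional bit halves the excess.

## 1 Introduction

An LDP frequency estimator is judged by its precision and by the length of the response that each client sends. The best precision of an unbiased estimator is known. It is attained by reporting a random subset of about $d/(e^\epsilon+1)$ values. Pan [1] proved this for both frequency and distribution estimation at every dataset size, reduced the communication to $\log_2(\frac{d(d-1)}2+1)$ bits, and left a tight lower bound on communication open.

Unbiased estimation needs only $\log_2 d$ bits. Between these two costs, the usual optimality argument is no longer tight. It bounds the trace of the Fisher information, and equality requires every pair of values to be supported equally often. When $e^\epsilon$ is well above $\sqrt d$, the subsets are so small that a short list of them cannot contain every pair. The reduction to extremal configurations is also unavailable, because it splits responses and can exceed the budget.

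This paper gives a lower bound that accounts for the budget.

**Proposition 1.** *Let $\kappa=d/(e^\epsilon-1)\ge1$, and suppose that $e^\epsilon$ and $m/e^\epsilon$ exceed an absolute constant. Let $k$ minimize*
$$F(k)=\frac{(\kappa+k)^2}{k}\left[1+\frac{d(k-1)}{k(mk-d)}-\frac1{kd}\right]$$
*over the integers in $[\kappa/4,3\kappa]$. Suppose that $k\ge2$ and that no other such integer nearly ties with $k$. Then every unbiased distribution estimator with $n$ clients and at most $m$ responses satisfies*
$$\mathcal L_2\ge F(k)/n .$$
*Equality is possible if and only if $v=1+mk(k-1)/d$ is an integer dividing $d$ and a Steiner system $S(2,k,v)$ exists.*

Theorem 3.2 gives the full statement and also covers near ties. For frequency estimation, $F(k)$ is replaced by $F(k)-1+1/d$. When $v=d$, the formula gives the loss of Subset Selection. When $v<d$, the optimal mechanism cuts the dictionary into $d/v$ pieces and never supports two values from different pieces.

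The first correction term in $F$ is roughly $e^\epsilon/m$. Section 4 shows that this is the true relative excess, including its leading constant. It follows that for $\sqrt d\ll e^\epsilon\ll d$ and $\tau\gg e^{-\epsilon}$, coming within a factor $1+\tau$ of the unrestricted optimum costs
$$\log_2\max\{d,\ e^\epsilon/\tau\}+o(1)\quad\text{bits}.$$
Section 5 describes the algorithms that attain these bounds.

### 1.1 Previous Work

Subset Selection was introduced in [2, 3] and proved asymptotically optimal in [4]. Park, Nam and Lee [5] showed that every block design with the optimal block size has the same precision, and that this precision is optimal among unbiased distribution estimators at every $n$. They also constructed nearly optimal schemes with few responses. Chai and Nayak [6] and Gentle [7] studied the structure that exact optimality forces. These works do not determine the best loss when the budget is too small for that structure.

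Acharya and Sun [8] showed that about $\log_2 d$ bits are necessary in our model. Chen, Kairouz and Özgür [9] determined trade-offs among privacy, communication and precision up to constant factors. Exact results are known with shared randomness [10] and for one-bit responses [11], in models different from ours. We know of no earlier exact optimum for a budget $m\ge d$ that is too small to attain the unrestricted optimum.

Cutting the dictionary into pieces is an existing idea. Generalized Hadamard Response [12] places a Hadamard matrix on each piece. The hybrid form of Projective Geometry Response [13] places a projective geometry on each piece to speed up decoding. Our optimal perturbation matrix for $m=d$ is the planar case of that hybrid, and our contribution there is the proof that nothing does better.

Our lower bound starts from a two-moment estimate for the trace of an inverse, in the spirit of Bai and Golub [14]. The main work is to keep that estimate exact when responses have unequal sizes and are not extremal.

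## 2 Background

### 2.1 LDP with a Communication Budget

A perturbation matrix $P$ has entries $P_{o,x}=\Pr(\text{response }o\mid\text{value }x)$ for $x\in[d]$. It is $\epsilon$-LDP if $P_{o,x}\le e^\epsilon P_{o,x'}$ for all $o,x,x'$. All $n$ clients apply $P$ independently. The budget allows at most $m$ rows, that is, $\log_2m$ bits. We discard zero rows and write
$$a=e^\epsilon-1,\qquad \kappa=\frac da,\qquad \delta=\frac am+\frac1a .$$
Let $J$ be the all-ones matrix and $\Pi=I-J/d$. Rows such as $P_o$ are treated as column vectors.

### 2.2 Frequency and Distribution Estimation

A frequency estimator $\hat f$ estimates the frequencies of a fixed dataset. A distribution estimator $\hat\theta$ estimates the distribution from which the values are drawn independently. In both cases, $\mathcal L_2$ is the worst-case expected squared Euclidean error. Estimators are unbiased but need not be linear.

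To treat both tasks together, define the *normalized loss*
$$\Lambda=n\mathcal L_2(\hat\theta)\qquad\text{or}\qquad \Lambda=n\mathcal L_2(\hat f)+1-\tfrac1d .$$
Let $\Lambda(m)$ be its infimum under budget $m$. Every statement about $\Lambda$ holds for both tasks and every $n$.

Let $\bar P_o=\frac1d\sum_xP_{o,x}$. The Fisher information at the uniform distribution is
$$M=\sum_o\frac{\Pi P_oP_o^T\Pi}{\bar P_o}.$$

**Lemma 2.1** ([1, Sections 3.1 and 3.2]). *If an unbiased estimator uses $P$, then $M$ is positive definite on $\mathbf 1^\perp$ and $\Lambda\ge T(P):=\operatorname{Tr}M^+$.*

This is the Cramér–Rao bound. It is stated in [1] in terms of $P^T\operatorname{diag}(\bar P)^{-1}P=M+J$. Without a budget, the optimum is [1, 5]
$$\Lambda^*=\min_{1\le k\le d-1}\frac{(\kappa+k)^2}{k}\cdot\frac{(d-1)^2}{d(d-k)},\tag{1}$$
where $k$ is an integer. If $\kappa\le\sqrt2$, the minimum is at $k=1$ [5, Proposition 3.7], so Randomized Response attains it with $d$ responses.

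### 2.3 Steiner Systems

A Steiner system $S(2,k,v)$ is a family of $k$-subsets, called blocks, of $v$ points, such that each pair of points lies in exactly one block. Each point lies in $r=\frac{v-1}{k-1}$ blocks, and there are $vr/k$ blocks. A projective plane of order $k-1$ is the case $r=k$.

We use two existence theorems.

- **Wilson [15].** For fixed $k\ge2$, an $S(2,k,v)$ exists for every sufficiently large $v\equiv1\pmod{k(k-1)}$.
- **Almost equal primes [16].** Every sufficiently large odd integer $L$ is a sum of three primes, each within $L^{0.6}$ of $L/3$.

## 3 Strict Optimality Under a Budget

In this section and Appendix A, all constants implied by $O(\cdot)$ are absolute. For real $s$, write $F(s)=A_0(s)B_0(s)$, where
$$A_0(s)=\frac{(\kappa+s)^2}{s},\qquad B_0(s)=1+\frac{1-1/s}{ms/d-1}-\frac1{sd}.$$

### 3.1 Factorizing the Loss

Let $P$ be any $\epsilon$-LDP matrix that admits an unbiased estimator. With $p_o=\min_xP_{o,x}$, write
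$$P_{o,x}=p_o(1+aS_{o,x}),\qquad S_{o,x}\in[0,1],\qquad k_o=\sum_xS_{o,x}.$$
We call $k_o$ the support size of $o$. It need not be an integer.

Choose $u_o$ proportional to $p_o/(\kappa+k_o)$, scaled so that $\sum_ou_ok_o=d$. Let $\mathbb E$ denote expectation when the pair $(o,x)$ has probability $u_oS_{o,x}/d$. Define
$$s=\mathbb E\,k_o,\qquad V=\mathbb E\frac{(k_o-s)^2}{s\,k_o},\qquad \phi=\mathbb E(1-S_{o,x}).$$
Thus $s$ is the mean support size, $V$ measures how much the sizes vary, and $\phi$ measures the departure from an extremal configuration. Finally, let
$$N=\sum_ou_oS_oS_o^T,\qquad \rho=N\mathbf 1,\qquad \nu_x=\sum_ou_oS_{o,x}.$$
The entries of $\rho$ have mean $s$, those of $\nu$ have mean $1$, and $\operatorname{Tr}N=d(1-\phi)$.

**Lemma 3.1.** *We have $T(P)=AB$, where*
$$A=\frac1d\sum_ou_o(\kappa+k_o)^2\ \ge\ A_0(s)+\frac{\kappa^2V}{s},\qquad B=\frac1d\operatorname{Tr}(\Pi N\Pi)^+ .$$
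*Moreover, $\kappa\nu_x+\rho_x=\kappa+s$ for every $x$.*

*Proof.* We have $\Pi P_o=ap_o\Pi S_o$ and $\bar P_o=p_o(\kappa+k_o)/\kappa$. Since $\sum_o\bar P_o=1$, it follows that $p_o=\frac{\kappa}{dA}u_o(\kappa+k_o)$. Substitution gives $M=\frac dA\Pi N\Pi$.

Next, $A\ge\mathbb E[(\kappa+k_o)^2/k_o]$, with equality unless some $k_o=0$. The identity $\mathbb E[1/k_o]=(1+V)/s$ gives the stated bound.

The columns of $P$ sum to one, so $\sum_op_oS_{o,x}$ does not depend on $x$. Hence $\kappa\nu_x+\rho_x$ is constant, and its mean is $\kappa+s$. ∎

A fractional mean size forces $V$ or $\phi$ to be positive.

**Lemma 3.2.** *If $s=i+t$ with an integer $i\ge1$ and $0\le t<1$, then*
$$\frac Vs+\frac{\phi}{i(i+1)}\ge\frac{t(1-t)}{s\,i(i+1)}.$$

*Proof.* Fix $o$, and let $X$ be a sum of independent Bernoulli variables with means $S_{o,x}$. Since $(X-i)(X-i-1)\ge0$, taking its mean gives
$$\sum_xS_{o,x}(1-S_{o,x})\ge(k_o-i)(i+1-k_o).$$
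Divide by $k_o$ and apply $\mathbb E$. The result is
$$\phi\ge 2i+1-s-\frac{i(i+1)(1+V)}s=\frac{t(1-t)-i(i+1)V}{s}.\qquad∎$$

### 3.2 The Effect of Few Responses

The budget enters through the factor $B$.

**Theorem 3.1.** *If $\delta$ is below an absolute constant, $s\ge1$, and $\kappa/2\le s\le2\kappa$, then*
$$B\ge B_0(s)+\phi-O\big(\delta(V+\phi)\big).$$

Appendix A.1 contains the proof. With few responses, the off-diagonal entries of $N$ have a large sum of squares, so its eigenvalues must spread out. The least harmful spread moves a few eigenvalues as high as the row sums allow, which is what happens when the dictionary is cut into pieces.

The error term vanishes when $V=\phi=0$. In all other cases it is outweighed by the increase in $A$ and by the term $\phi$. This is why the final bound is exact.

### 3.3 Strict Lower Bound

Let $\mathcal K$ be the set of integers in $[\kappa/4,3\kappa]$.

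**Theorem 3.2.** *There are absolute constants $\delta_0,C>0$ with the following property. Suppose that $\kappa\ge1$ and $\delta\le\delta_0$, and let $k$ minimize $F$ over $\mathcal K$.*

1. *We have $\Lambda(m)\ge F(k)-C\delta/\kappa$.*
2. *Call $k$ isolated if $F(i)>F(k)+C\delta/\kappa$ for every other $i\in\mathcal K$. If $k$ is isolated, then $\Lambda(m)\ge F(k)$.*
3. *If $k\ge2$ is isolated, some estimator attains $F(k)$ if and only if $v=1+mk(k-1)/d$ is an integer dividing $d$ and an $S(2,k,v)$ exists. Every perturbation matrix attaining it is extremal, has equal base probabilities $p_o$, and has as its support sets the blocks of $d/v$ disjoint systems $S(2,k,v)$.*

Appendix A.2 derives this from the three preceding results.

Isolation excludes only narrow ranges of $\epsilon$. For fixed $d$ and $m$, the function $B_0$ does not depend on $\epsilon$, so $\log(F(i+1)/F(i))$ has derivative of order $-1/\kappa^2$ in $\kappa$. Also, $F$ is convex and of order $\kappa$. Isolation can therefore fail only when $\kappa$ is within $O(\delta)$ of a value at which two consecutive sizes tie.

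**Corollary 3.1.** *There is an absolute constant $r_0$ with the following property. Take $g\ge1$ disjoint copies of any $S(2,k,v)$ with $k\ge2$ and $r\ge r_0$. On a nonempty open interval of $\epsilon$, they give a strictly optimal estimator for $d=gv$ and $m=dr/k$.*

The proof is in Appendix A.3. The corollary applies to all sufficiently large complete graphs, Steiner triple systems and projective planes. It also applies to the large members of Denniston's family [17], which has $k=2^i$ and $r=2^j+1$ for $1\le i<j$ and uses about $\log_2d+j-i$ bits.

## 4 Communication Cost

Steiner systems are unknown for most parameters when $k$ is large. The leading term of the excess loss can be determined without them.

**Theorem 4.1.** *Fix $\eta>0$, and consider a sequence of parameters with*
$$m\ge(1+\eta)d,\qquad e^\epsilon=o(m),\qquad m=o(e^{2\epsilon}).$$
*Let $k$ be a positive integer minimizing $A_0$, so that $k(k-1)\le\kappa^2\le k(k+1)$. Suppose that either $\kappa\to\infty$, or $\kappa^2$ converges to a number greater than $2$ that is not of the form $i(i+1)$ for an integer $i$. Then*
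$$\frac{\Lambda(m)}{\Lambda^*}-1=(1+o(1))\frac{(k-1)\,d}{k^2\,m}.$$
*If $\kappa\to\infty$, the relative excess of $\mathcal L_2$ itself is $(1+o(1))e^\epsilon/m$ for both tasks.*

Appendix C obtains the lower bound from Theorem 3.2 and the upper bound from Section 5.

**Corollary 4.1.** *Suppose that $e^\epsilon/\sqrt d\to\infty$, $e^\epsilon/d\to0$ and $\tau e^\epsilon\to\infty$. The fewest responses with which $\mathcal L_2$ can be within a factor $1+\tau$ of its unrestricted optimum is $(1+o(1))\max\{d,e^\epsilon/\tau\}$.*

*Proof.* Let $m_0=\max\{d,e^\epsilon/\tau\}=o(e^{2\epsilon})$, and fix a small $\eta>0$. By Theorem 4.1, $\lceil(1+\eta)m_0\rceil$ responses eventually suffice.

Now consider $(1-\eta)m_0$ responses. If this is less than $d$, no unbiased estimator exists. Otherwise $m_0=e^\epsilon/\tau$, and Theorem 4.1 applies to the larger budget $\lceil(1-\eta/2)m_0\rceil$. Even that budget eventually has excess greater than $\tau$. ∎

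## 5 Optimal Algorithms

### 5.1 Partitioned Subset Selection

Partition the dictionary into pieces. On each piece, choose blocks of a common size, which may differ between pieces. Give the blocks positive weights $w_o$ with $\sum_{o\ni x}w_o=1$ for every $x$. Let $S_o$ be the indicator of block $o$, and put
$$W=\sum_ow_o,\qquad N=\sum_ow_oS_oS_o^T,\qquad Q_o=N^{-1}S_o .$$
The matrix $N$ will be invertible in all our constructions. The algorithm has two steps.

1. A client with value $x$ reports $o$ with probability $w_o(1+aS_{o,x})/(a+W)$.
2. The server averages $(1+W/a)Q_o-N^{-1}\mathbf 1/a$ over the reports.

Define the *load* of the family as
$$K=\max_x\sum_{o\ni x}w_o\|Q_o\|^2.$$
It is the largest of the loads of the pieces.

**Lemma 5.1.** *The algorithm is $\epsilon$-LDP and unbiased, and $\Lambda\le(1+W/a)^2K$. If every block has size $k$, then $\Lambda\le(1+\kappa/k)^2(K-1/d)$.*

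The calculation is in Appendix B.1.

### 5.2 Steiner Pieces

Suppose that a piece has $v$ points and blocks of size $k$, where $2\le k<v$, and that every pair has the same total weight. With $r=\frac{v-1}{k-1}$, the matrix of the piece is $N=(1-\frac1r)I+\frac1rJ$. All $Q_o$ have the same norm, and $\sum_ow_o\|Q_o\|^2=\operatorname{Tr}N^{-1}$. Hence
$$K=\frac kv\operatorname{Tr}N^{-1}=k+\frac{k-1}{r-1}=k+\frac{(k-1)^2}{v-k}.\tag{2}$$

If every piece is an $S(2,k,v)$ with weights $1/r$, there are $m=dr/k$ responses. Lemma 5.1 and (2) then give $\Lambda\le F(k)$.

### 5.3 Transversal Pieces

For large $k$, the following pieces have asymptotically the same number of blocks and the same excess load as a Steiner system.

**Lemma 5.2.** *Fix $\eta>0$. Let $k\to\infty$, and let $q\ge(1+\eta)k$ be prime. There is a piece with $kq$ points, at most $(1+o(1))q^2$ blocks of size $k$, and load at most $k+(1+o(1))k/q$.*

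Arrange the points in $k$ columns, each a copy of $\mathbb F_q$, and use the $q^2$ nonvertical lines as blocks. Each line meets each column once, so the lines give no information about column totals. Appendix B.2 recovers these totals by adding a small number of lightly weighted blocks inside each column.

## 6 Conclusion

Under a small communication budget, an optimal LDP estimator can no longer treat all pairs of values alike. Under the hypotheses of Theorem 3.2, with an isolated support size, the strict lower bound is $F(k)/n$ for distribution estimation, and only disjoint Steiner systems attain it. When $e^\epsilon=o(d)$ and $(1+\eta)d\le m=o(e^{2\epsilon})$, the relative price of the budget is $(1+o(1))e^\epsilon/m$ for both tasks.

We have not computed the absolute constants $\delta_0$, $C$ and $r_0$. Our results do not give the exact optimum at near ties, or when the required partition into Steiner systems does not exist. They also do not address the $\mathcal L_1$ loss or the regime $e^\epsilon\ll\sqrt d$.

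## A Proofs of the Lower Bound

### A.1 Proof of Theorem 3.1

Put $D=V+\phi$, $r=ms/d$ and $\alpha=r/(r-1)$. Then $1/r$, $\alpha-1$ and $s/d$ are all $O(\delta)$.

**Step 1: the row sums are nearly constant.** Let $h_x=\rho_x/s-1$, so $\sum_xh_x=0$. Lemma 3.1 gives $\nu_x=1-(s/\kappa)h_x$. Since $\rho_x,\nu_x\ge0$, we have $-1\le h_x\le2$ and $\nu_x\le3$. Also,
$$(1+s/\kappa)\,s\,h_x=\rho_x-s\nu_x=\sum_ou_oS_{o,x}(k_o-s).$$
By Cauchy–Schwarz, the square of the last sum is at most $\rho_x\sum_ou_oS_{o,x}(k_o-s)^2/k_o$. Here and below, responses with $k_o=0$ are omitted. Summing over $x$ and using $\rho_x\le3s$ gives
$$\|h\|^2\le3dV.\tag{3}$$
Under $\mathbb E$, the value $x$ has probability $\nu_x/d$. Therefore $|\mathbb Eh_x|$ and $\mathbb Eh_x^2$ are both $O(V)$.

Let $R$ be the diagonal matrix with entries $R_x=\max\{\rho_x,s/2\}$. Since $\operatorname{diag}(\rho)-N$ is the Laplacian of a weighted graph, $N\preceq R$. Define $g_x=s/R_x-1$ and $\chi_x=1-\rho_x/R_x$. Then
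$$g_x=-h_x+O(h_x^2),\qquad \chi_x=O(h_x^2),\qquad ds\le\sum_xR_x\le ds(1+O(V)).\tag{4}$$

**Step 2: a test matrix.** For every vector $z$,
$$e_x^T(\Pi N\Pi)^+e_x\ge2e_x^T\Pi z-z^T\Pi N\Pi z .$$
Let $U=I-\alpha N$ and $Z=\alpha I+R^{-1}U$. Apply the inequality to column $x$ of $Z$ and sum over $x$. With $\zeta=Z^T\mathbf 1$, this gives
$$dB\ge2\operatorname{Tr}Z-\operatorname{Tr}(Z^TNZ)-\Gamma,\qquad \Gamma=\frac2d\,\zeta^T(\mathbf 1-Z^T\rho)+\frac sd\|\zeta\|^2 .$$
Expanding the traces,
$$2\operatorname{Tr}Z-\operatorname{Tr}(Z^TNZ)=2\alpha d-\alpha^2\operatorname{Tr}N+\operatorname{Tr}(UR^{-1}U)+\operatorname{Tr}\big(UR^{-1}(R-N)R^{-1}U\big).$$
The last term is nonnegative. Dropping it leaves
$$dB\ge2\alpha d-\alpha^2d(1-\phi)+\sum_x\frac{(\alpha N_{xx}-1)^2}{R_x}+\alpha^2\sum_x\sum_{x'\ne x}\frac{N_{xx'}^2}{R_x}-\Gamma.\tag{5}$$

**Step 3: the term $\Gamma$.** Since $U\mathbf 1=\mathbf 1-\alpha\rho$, we have
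$$\mathbf 1-Z^T\rho=U\chi,\qquad \zeta=\tfrac1s\mathbf 1+\xi,\qquad \xi=-\alpha h+\tfrac1sUg .$$
The operator norm of $U$ and the entries of $U\mathbf 1$ are $O(s)$. Thus $\|\xi\|=O(\|h\|)$. By (4), $\sum_xg_x=O(\|h\|^2)$, so
$$\mathbf 1^T\xi=\sum_x\Big(\frac1s-\alpha-\alpha h_x\Big)g_x=O(\|h\|^2).$$
Similarly,
$$\zeta^TU\chi=\tfrac1s(U\mathbf 1)^T\chi+\xi^TU\chi=O(s\|h\|^2).$$
With (3), these estimates give
$$\Gamma=\frac1s+O(sV)=\frac1s+O(d\delta V).\tag{6}$$

**Step 4: the diagonal.** By Cauchy–Schwarz and (4),
$$\sum_x\frac{(\alpha N_{xx}-1)^2}{R_x}\ge\frac{d^2(\alpha-1-\alpha\phi)^2}{\sum_xR_x}\ge\frac{d(\alpha-1)^2}{s}-O(d\delta D).\tag{7}$$

**Step 5: the off-diagonal entries.** All terms in the definition of $N$ are nonnegative, so
$$\sum_{x'\ne x}N_{xx'}^2\ge\sum_ou_o^2S_{o,x}^2\,(\|S_o\|^2-1)_+ .\tag{8}$$
Define
$$\phi_o=1-\frac{\|S_o\|^2}{k_o},\qquad b_o=\sqrt{(1-\phi_o-1/k_o)_+},\qquad y_x=\sqrt{s/R_x}.$$
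Then $\mathbb E\phi_o=\phi$, $b_o\le1$ and $y_x\le\sqrt2$. The budget gives $\sum_{o,x}S_{o,x}/k_o\le m$. Cauchy–Schwarz against these weights yields
$$\sum_x\sum_{x'\ne x}\frac{N_{xx'}^2}{R_x}\ge\frac1s\sum_{o,x}u_o^2S_{o,x}^2k_ob_o^2y_x^2\ge\frac dr\Big(\mathbb E\big[\sqrt{S_{o,x}}\,b_oy_x\big]\Big)^2.\tag{9}$$
Let $\beta=\sqrt{1-1/s}$. We claim that
$$\Big(\mathbb E\big[\sqrt{S_{o,x}}\,b_oy_x\big]\Big)^2\ge\beta^2-O(D).\tag{10}$$

If $s<3/2$, Lemma 3.2 with $i=1$ gives $\beta^2=O(D)$, and (10) follows.

Suppose that $s\ge3/2$, so $\beta^2\ge1/3$. Put $\sigma_o=\phi_o+1/k_o-1/s$. Then $\sigma_o\ge-1$, $b_o=\sqrt{(\beta^2-\sigma_o)_+}$ and $\mathbb E\sigma_o=\phi+V/s$. Considering $k_o\ge s/2$ and $k_o<s/2$ separately shows that
$$\min\{\sigma_o^2,1\}=O\Big(\phi_o+\frac{(k_o-s)^2}{sk_o}\Big).$$
Hence $\mathbb E\min\{\sigma_o^2,1\}=O(D)$. Taylor's theorem for $|\sigma_o|\le1/6$, and $0\le b_o\le1$ otherwise, give
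$$b_o\ge\beta-\frac{\sigma_o}{2\beta}-O(\min\{\sigma_o^2,1\}),\qquad (b_o-\beta)^2=O(\min\{\sigma_o^2,1\}).$$
Thus $\mathbb Eb_o\ge\beta-O(D)$ and $\mathbb E(b_o-\beta)^2=O(D)$.

We also have $y_x=1-h_x/2+O(h_x^2)$. By Step 1, both $|\mathbb E(y_x-1)|$ and $\mathbb E(y_x-1)^2$ are $O(V)$. The identity
$$b_oy_x=b_o+\beta(y_x-1)+(b_o-\beta)(y_x-1)$$
now gives $\mathbb E[b_oy_x]\ge\beta-O(D)$. Inserting the factor $\sqrt{S_{o,x}}\ge S_{o,x}$ loses at most $\sqrt2\,\phi$. Finally, the inequality $z^2\ge\beta^2+2\beta(z-\beta)$ proves (10).

**Step 6: summing the terms.** Substituting (6), (7), (9) and (10) into (5) gives
$$B\ge2\alpha-\alpha^2+\frac{(\alpha-1)^2}s+\frac{\alpha^2}r\Big(1-\frac1s\Big)-\frac1{sd}+\alpha^2\phi-O(\delta D).$$
Since $\alpha=r/(r-1)$, the first four terms sum to $1+\frac{1-1/s}{r-1}$. As $\alpha\ge1$, the theorem follows. ∎

### A.2 Proof of Theorem 3.2

On $[\kappa/4,3\kappa]$, the $j$-th derivatives of $B_0-1$ and $A_0$ are $O(\delta\kappa^{-j})$ and $O(\kappa^{1-j})$, respectively, for $j=0,1,2$. Moreover, $A_0''(s)=2\kappa^2/s^3$. For small enough $\delta_0$, it follows that
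$$F=A_0+O(\kappa\delta),\qquad (F-A_0)''=O(\delta/\kappa),\qquad F''\ge\frac1{14\kappa}.\tag{11}$$
By Lemma 2.1, it suffices to examine matrices with $T(P)\le F(k)$.

**Locating $s$.** Some integer lies in $[\kappa/\sqrt2,\sqrt2\kappa]$, and there $A_0\le4.13\kappa$. Thus $F(k)\le4.2\kappa$. The harmonic–arithmetic mean inequality gives
$$B\ge\frac{(d-1)^2}{d\operatorname{Tr}(\Pi N\Pi)}=\frac{(d-1)^2}{d\,(d(1-\phi)-s)}\ge\Big(1-\frac1d\Big)^2.\tag{12}$$
Since $1/d\le\delta$, we obtain $A\le4.5\kappa$. Lemma 3.1 and $A_0\ge4\kappa$ then imply $\kappa/2\le s\le2\kappa$ and $V\le1$.

Suppose that $s<1$. Then $\kappa<2$, so $1\in\mathcal K$. Since $1-\phi=\mathbb ES_{o,x}\le\mathbb Ek_o=s$, (12) gives
$$T(P)\ge\frac{(\kappa+s)^2}{s^2}\Big(1-\frac1d\Big)>(\kappa+1)^2\Big(1-\frac1d\Big)=F(1).$$
This contradicts $T(P)\le F(k)$. Hence $s\ge1$.

**Parts 1 and 2.** Multiply the bounds of Lemma 3.1 and Theorem 3.1. Using $V,\phi\le1$ and $4\kappa\le A_0(s)\le4.5\kappa$, we get
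$$T(P)\ge F(s)+(1-O(\delta))\Big(\frac{\kappa^2V}s+4\kappa\phi\Big).\tag{13}$$

Write $s=i+t$ as in Lemma 3.2. Both $i$ and $i+1$ belong to $\mathcal K$, and $\kappa\le4i(i+1)$. By that lemma, the last parenthesis in (13) is at least
$$\frac{\kappa^2t(1-t)}{s\,i(i+1)}=(1-t)A_0(i)+tA_0(i+1)-A_0(s).$$
This quantity is $O(t(1-t)/\kappa)$. By (11), linear interpolation of $F-A_0$ between $i$ and $i+1$ has error $O(\delta\,t(1-t)/\kappa)$. Therefore, for an absolute constant $C$,
$$T(P)\ge(1-t)F(i)+tF(i+1)-\frac{C\delta}{\kappa}\,t(1-t).$$
This proves part 1. If $k$ is isolated, the right side is at least $F(k)$, and is strictly larger unless $s=k$. This proves part 2.

**Part 3.** Section 5.2 proves sufficiency. For necessity, suppose that $T(P)=F(k)$. Then $s=k$, and (13) forces $V=\phi=0$. The bounds $A\ge A_0(k)$ and $B\ge B_0(k)$ must both be equalities. In particular, every $S_o$ is the indicator of a $k$-set.

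In Appendix A.1 we now have $R=kI$ and $N_{xx}=1$, and all error terms vanish. Equality has three consequences.

- Equality in (8) means that two points share at most one block.
- Equality in (9) means that there are exactly $m$ blocks and that all $u_o$ are equal. Hence $u_o=1/r$, each point lies in $r=mk/d$ blocks, and all $p_o$ are equal.
- The term dropped before (5) vanishes, so every eigenvalue of $N$ is $1/\alpha$ or $k$.

The eigenspace for $k$ is spanned by the indicators of the connected components of the graph of $N$. The matrix $N-I/\alpha$ is a positive multiple of the projection onto this space. Thus any two points in one component share a block. Each component is therefore a Steiner system on $1+r(k-1)=v$ points. ∎

### A.3 Proof of Corollary 3.1

Fix $d=gv$ and $m=dr/k$, which determines $B_0$. Since $d>r$, we have $kB_0'(k)/B_0(k)=O(1/r)$. The equation
$$\frac{F'(k)}{F(k)}=\frac2{\kappa+k}-\frac1k+\frac{B_0'(k)}{B_0(k)}=0$$
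therefore has a solution $\kappa=k(1+O(1/r))$. Near this solution, $\delta=\frac{k}{r\kappa}+\frac\kappa d=O(1/r)$.

On an open interval around the solution, $|F'(k)|\le\frac1{56\kappa}$. By (11), every other $i\in\mathcal K$ then satisfies $F(i)-F(k)\ge\frac1{56\kappa}$. For large enough $r_0$, the hypotheses of Theorem 3.2 hold and $k$ is the isolated minimizer. Section 5.2 attains the bound. ∎

## B Proofs for the Algorithms

### B.1 Proof of Lemma 5.1

The response probabilities sum to one, and their ratios across inputs are at most $1+a=e^\epsilon$.

Let $k(x)$ be the block size on the piece containing $x$. Put $c=1+W/a$ and $y=N^{-1}\mathbf 1/a$, so that $y_x=1/(a\,k(x))>0$. We have
$$\sum_ow_oS_{o,x}Q_o=e_x,\qquad \sum_ow_oQ_o=N^{-1}\mathbf 1 .$$
On input $x$, the vector $cQ_o$ therefore has mean $e_x+y$. This proves unbiasedness.

Next,
$$\sum_ow_o\|Q_o\|^2=\sum_x\frac1{k(x)}\sum_{o\ni x}w_o\|Q_o\|^2\le KW .$$
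So $\|Q_o\|^2$ has mean at most $K$ on every input. Consequently,
$$n\mathcal L_2(\hat f)\le c^2K-\min_x\|e_x+y\|^2,\qquad n\mathcal L_2(\hat\theta)\le c^2K-\min_\theta\|\theta+y\|^2 .$$
Since $\|e_x+y\|^2\ge1$, both tasks have $\Lambda\le c^2K$.

If all blocks have size $k$, then $y$ is constant and $c=1+\kappa/k$. For every probability vector $\theta$, we then have $\|\theta+y\|^2=\|\theta\|^2-1/d+c^2/d$. This gives the second bound. ∎

### B.2 Proof of Lemma 5.2

The points are $[k]\times\mathbb F_q$. Each of the $q^2$ lines $\{(i,bi+b'):i\in[k]\}$ receives weight $(1-1/k)/q$.

A *filling* is a weighted family of $k$-subsets of $\mathbb F_q$ in which each point has total weight one. Let $G$ be its matrix of pair weights. It has unit diagonal and row sums $k$. Let $\gamma_1,\dots,\gamma_{q-1}\ge0$ be its eigenvalues on $\mathbf 1^\perp$, whose sum is $q-k$.

Place the same filling in every column, with its weights multiplied by $1/k$. Then
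$$N=\Big(1-\frac1k\Big)\Big[I+(J_k-I_k)\otimes\frac{J_q}q\Big]+\frac1k\,I_k\otimes G .$$
Its eigenvalues are:

- $k$, with multiplicity one;
- $1$, with multiplicity $k-1$;
- $\lambda_j=1+(\gamma_j-1)/k\ge1-1/k$, each with multiplicity $k$.

We will choose a filling with $o(q^2/k)$ blocks and
$$\Theta:=\sum_j(\lambda_j-1)^2=o(1).$$
By passing to subsequences, it suffices to treat two cases.

**Case 1: $q/k\to\infty$.** Choose $\ell=\lceil q/k^{3/2}\rceil$ independent uniformly random $k$-sets. Use all their translates, each with weight $1/(\ell k)$. This takes $\ell q=o(q^2/k)$ blocks.

For one random set $X$ and $z\ne0$, the count $|X\cap(X+z)|$ has mean $k(k-1)/(q-1)$. Its variance is at most three times its mean. Indeed, each pair $\{x,x+z\}$ meets only two other such pairs, and containment of disjoint pairs is negatively correlated.

Since $k^2\Theta=\|G-I\|_F^2-(k-1)^2$, the mean of $k^2\Theta$ is at most
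$$\frac{(k-1)^2}{q-1}+\frac{3q}\ell\le4k^{3/2}.$$
Fix an outcome with $\Theta\le4/\sqrt k$.

Consider the group generated by permutations of the columns and translations of individual columns. It preserves $N$ and the filling blocks. It is transitive on points, and also on sets that meet every column once. Hence all lines have the same $\|Q_o\|$, and $\sum_{o\ni x}w_o\|Q_o\|^2$ does not depend on $x$. Averaging over $x$ gives $K=\operatorname{Tr}N^{-1}/q$.

Finally, $\operatorname{Tr}N=kq$ and $1/\lambda=2-\lambda+(\lambda-1)^2/\lambda$. Therefore
$$\operatorname{Tr}N^{-1}\le kq+k+2k\Theta,$$
which gives the required load.

**Case 2: $q/k$ is bounded.** Now $p=k/q$ is bounded away from $0$ and $1$. Split $\mathbb F_q$ into large cells of size $b=\lfloor\sqrt k\rfloor$ and $O(b)$ singleton cells, with at least $b/\min\{p,1-p\}$ singletons. There are $O(\sqrt k)$ cells.

Round $p$ times the number of large cells to an adjacent integer without bias, and select that many large cells uniformly. Complete their union to a $k$-set with uniformly chosen singletons. The number needed is within $b$ of $p$ times the number of singletons, so this is always possible. Every cell is selected with probability $p$. Carathéodory's theorem, applied to the cell indicators, gives a filling with $O(\sqrt k)$ blocks.

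Average $\ell=\lceil k^{1/4}\rceil$ independent uniformly random relabelings of this filling. This takes $O(k^{3/4})=o(q^2/k)$ blocks. Each relabeled matrix has entries in $[0,1]$ and row sums $k$, so its squared Frobenius norm is at most $qk$. Their common mean $G_0$ acts on $\mathbf 1^\perp$ as the scalar $\frac{q-k}{q-1}\in[0,1]$. Some outcome has $\|G-G_0\|_F^2\le qk/\ell$, and then
$$k^2\Theta\le2qk/\ell+2q=o(k^2).$$

To bound the load, let $H$ be the restriction of $N^{-1}$ to the zero-sum vectors of one column, extended by zero on constants. Since $\sum_j(\lambda_j-1)=-(k-1)/k$,
$$\operatorname{Tr}H^2=\sum_j\lambda_j^{-2}=q-1+\frac{2(k-1)}k+O(\Theta)=q+1+o(1).$$
Every diagonal entry of $H^2$ is at most $(1-1/k)^{-2}$.

A line $o$ has $\|Q_o\|^2=\frac1{kq}+\sum_{x\in o}(H^2)_{xx}$. A random line through $x$ meets each other column uniformly. The lines through $x$ thus contribute at most
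$$\Big(1-\frac1k\Big)\Big[1+o(1)+\frac{k-1}q\operatorname{Tr}H^2\Big]=k-1+\frac kq+o(1).$$
The filling blocks through $x$ have total weight $1/k$ and satisfy $\|Q_o\|^2\le k(1-1/k)^{-2}$. They contribute at most $1+o(1)$.

Hence $K\le k+k/q+o(1)$. This suffices because $q/k$ is bounded. ∎

## C Proof of Theorem 4.1

The hypotheses give $a/m\to0$ and $1/a=o(a/m)$. Put
$$\Delta=\frac{(k-1)d}{k^2m},$$
which has the same order as $a/m$. By (1), $\Lambda^*=A_0(k)(1+O(1/a))$. It therefore suffices to prove
$$\Lambda(m)=A_0(k)\big(1+(1+o(1))\Delta\big).$$

**Lower bound.** Suppose that $\kappa$ has a finite limit. Then $k$ is eventually constant, and by (11) it is the isolated minimizer of $F$. Theorem 3.2 gives
$$\Lambda(m)\ge F(k)=A_0(k)\big(1+(1+o(1))\Delta\big).$$

Suppose instead that $\kappa\to\infty$, and let $i$ minimize $F$ over $\mathcal K$. By (11), $A_0(i)=(4+o(1))\kappa$, so $i/\kappa\to1$. Thus
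$$F(i)\ge A_0(k)B_0(i)=A_0(k)\big(1+(1+o(1))\Delta\big).$$
The error $C\delta/\kappa$ in part 1 of Theorem 3.2 is $o(\kappa\Delta)$, so it is negligible.

**Upper bound.** By Lemma 5.1, we need a family of at most $m$ blocks with
$$W\le d/k+O(1),\qquad K\le k\big(1+(1+o(1))\Delta\big).\tag{14}$$
The $O(1)$ term changes the loss by a relative amount $O(1/a)=o(\Delta)$.

*Bounded $\kappa$.* Let
$$t_0=\lfloor m/d\rfloor,\qquad g=\Big\lceil\frac d{1+k(k-1)t_0}\Big\rceil .$$
Both tend to infinity. Split $\lfloor(d-g)/(k(k-1))\rfloor$ into $g$ integers $t_1,\dots,t_g$ that differ by at most one. Then $t_i\le t_0$ and $t_i=(1-o(1))t_0$.

By Wilson's theorem, there are Steiner pieces of sizes $v_i=1+k(k-1)t_i$. Fewer than $k(k-1)$ points remain. Make each of them a singleton piece, which has load $1$. Piece $i$ has $v_it_i\le v_im/d$ blocks, so the budget is respected. It has $r=kt_i$, and (2) gives (14).

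*Unbounded $\kappa$.* Fix $\eta'>0$ with $(1-\eta')(1+\eta)>1$, and put
$$q_0=(1-\eta')\frac{km}d,\qquad g=\Big\lceil\frac d{3kq_0}\Big\rceil .$$
Both tend to infinity, the latter because $m=o(a^2)$.

Choose $L\in\{\lfloor d/k\rfloor-1,\lfloor d/k\rfloor-2\}$ with the same parity as $g$. Split $L$ into $g$ odd integers that differ by at most two. Each is $(3+o(1))q_0$, so by [16] it is a sum of three primes of size $(1+o(1))q_0$.

For each of these $3g$ primes, use the piece from Lemma 5.2. Together, these pieces have at most $(1-\eta'+o(1))m$ blocks, and their load is at most
$$k+\frac{(1+o(1))\,d}{(1-\eta')\,m}.$$

Between $k$ and $3k$ points remain. On them, use blocks of size $\lfloor k/2\rfloor$ with equal pair weights. By [1, Theorem 4.1], an application of Carathéodory's theorem, $O(k^2)$ blocks suffice. This is $o(m)$, because $d\le m=o(d^2/\kappa^2)$ implies $k^2=o(d)$. By (2), this last piece has load at most $k$, and it adds $O(1)$ to $W$. Letting $\eta'\to0$ proves (14).

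Finally, if $\kappa\to\infty$, then $\Delta=(1+o(1))e^\epsilon/m$ and $\Lambda^*\to\infty$. The shift $1-1/d$ in the normalized frequency loss therefore does not affect the leading term of the relative excess. ∎
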